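# A Rank Threshold for Ranking Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online assignment of $L$ items to $K$ positions under click feedback. When the matrix of click probabilities has rank one, the algorithm GRAB has regret $O(L\Delta^{-1}\log T)$, with no factor $K$. We ask up to which rank this saving persists, and show that the answer is two. Here $\Delta$ is the smallest loss per changed position, which on rank-one matrices equals GRAB's gap up to a factor 2.

For rank two, the optimal worst-case coefficient of $\Delta^{-1}\log T$ is $\Theta(L\log K)$ when $L\ge K^{1+\varepsilon}$, and it is always at most $L\,\mathrm{polylog}\,K$. No incoherence or conditioning assumption is needed. From rank three on, the coefficient is $\Theta(LK)$, as for arbitrary matrices. The rank-two rate holds even though any parametric graph of the kind used by GRAB then needs exponential degree.

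## 1. Introduction

A recommender system fills $K$ positions of a page with items from a catalogue of size $L$, and observes which of them are clicked. Its environment is the matrix $\rho$ whose entry $\rho_{ik}$ is the click probability of item $i$ at position $k$. The *Position-Based Model* (PBM) states that $\rho_{ik}=\theta_i\kappa_k$, so that $\rho$ has rank one.

Under PBM, Gauthier et al. (2021) found that every sub-optimal recommendation is improved by one of $L-1$ moves, and that its own click probabilities tell which moves to try. Their algorithm GRAB therefore pays for $L-1$ comparisons instead of $LK$ entries.

Rank one forces all items to agree on which positions are best. Suppose instead that an item attracts clicks through its picture and through its title, and that some positions favor pictures while others favor titles. The matrix then has rank two, and neither items nor positions are ordered. *Up to which rank can the factor $K$ still be avoided?*

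Counting parameters suggests that every fixed rank should work. The graph suggests that only rank one should, since we show that its degree becomes exponential at rank two. Neither guess is right: the threshold lies between ranks two and three (Table 1). We also find that, on PBM instances, knowing the model in advance is worth a factor of order exactly $\log K$ in the worst case.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the algorithm, Section 5 bounds its regret, and Section 6 gives the lower bounds. Proofs of the intermediate results are in the appendix.

*Table 1.* Worst-case coefficient of $\log T$ in the regret. The quantities $\Delta\le\Delta_{\min}$ are defined in Section 3.1. The last three rows are proved here.

| Learner knows | Instance | Upper bound | Lower bound |
|---|---|---|---|
| rank 1 | rank 1 | $O(L/\Delta)$ (GRAB) | $\Omega((L-K)/\Delta)$ (Lagrée et al., 2016) |
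| nothing | any | $O(LK\log^2K/\Delta_{\min})$ (ESCB) | |
| nothing | rank 1 | $O(L\log K/\Delta)$ | $\Omega(L\log K/\Delta)$ |
| rank $\le2$ | rank $\le 2$ | $O_\varepsilon((L\log K+K^{1+\varepsilon})/\Delta)$ | $\Omega(L\log K/\Delta)$ |
| rank $\le r$, $r\ge3$ | rank $\le r$ | $O(LK/\Delta_{\min})$ | $\Omega(LK/\Delta)$ |

## 2. Related Work

PBM bandits were analyzed by Lagrée et al. (2016) for known $\kappa$ and by Komiyama et al. (2017) for unknown $\kappa$. GRAB and UniRank (Gauthier et al., 2021; 2022) obtain rates linear in $L$ from unimodality (Combes & Proutière, 2014). Sentenac et al. (2021) obtain nearly linear rates for rank-one matchings. All these results use an order on the items.

For arbitrary matrices, ESCB (Combes et al., 2015), with the analysis of Degenne & Perchet (2016), gives the second row of Table 1. For a given class of matrices, the optimal coefficient of $\log T$ is described by the program of Graves & Lai (1997). Cuvelier et al. (2021) solve it efficiently for unstructured Gaussian semi-bandits. These descriptions do not tell how the value grows with $L$, $K$ and the rank.

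Gap-dependent bounds beyond rank one mostly concern the search for the largest entry, under further conditions. Kveton et al. (2017) assume separable factors and pay inverse determinants of these factors. Stojanovic et al. (2023) rely on spectral estimation and a bounded ratio of gaps. Closest to our setting, Tang et al. (2026) learn low-rank matchings by matrix completion followed by commitment, which improves on unstructured algorithms for short horizons. We know of no earlier bound for rank two that is nearly linear in $L/\Delta$ uniformly over instances.

We borrow several tools:

- the estimate, test and commit scheme of Lattimore & Szepesvári (2017) and Dong & Ma (2023);
- simplices of maximal volume, as in Awerbuch & Kleinberg (2008);
- range decompositions (Bentley & Maurer, 1980) and random sampling (Clarkson & Shor, 1989);
- the sparsity of graphs of 3-polytopes, which Harms & Zamaraev (2023) use to bound point–halfspace incidences (see also Chan & Har-Peled, 2023).

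The main new ingredient is Theorem 2, a stable verification theorem for rank-two matrices.

## 3. Learning to Rank with a Low-Rank Click Matrix

Let $2\le K\le L$ and $\rho\in[0,1]^{L\times K}$. A recommendation $a\in\mathcal A$ is a list $(a_1,\dots,a_K)$ of distinct items, which we identify with its set of entries $(a_k,k)$. At each iteration the learner plays a recommendation. For each of its entries $e$, it observes an independent Bernoulli click of mean $\rho_e$. Put

$$\mu_a=\sum_{e\in a}\rho_e,\qquad \Delta_a=\max_{a'}\mu_{a'}-\mu_a,\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_{a(t)}.$$

An algorithm is *consistent* on a class of matrices if $R(T)=o(T^b)$ for every $b>0$ and every matrix of the class. Unless stated otherwise, implicit constants are absolute.

### 3.1. Modeling Assumption

Let $\mathcal M_r$ be the set of matrices in $[0,1]^{L\times K}$ of rank at most $r$. Then $\mathcal M_1$ is PBM and $\mathcal M_K$ contains every matrix. Each matrix of $\mathcal M_2$ is a sum of two PBM matrices (Cohen & Rothblum, 1993).

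**Assumption 1.** *The matrix $\rho$ belongs to $\mathcal M_r$, where $r$ is known, and has a unique optimal recommendation $a^*$.*

We define the *gap* and the *margin* by

$$\Delta_{\min}=\min_{a\ne a^*}\Delta_a,\qquad \Delta=\min_{a\neq a^*}\frac{\Delta_a}{|a\setminus a^*|}.$$

Equivalently, $\Delta/2$ is the largest amount by which all entries may be perturbed while $a^*$ is sure to remain optimal. Under PBM the two quantities are interchangeable.

**Lemma 1.** *If $\rho\in\mathcal M_1$ has a unique optimum, then $\Delta_{\min}/2\le\Delta\le\Delta_{\min}$.*

### 3.2. Relation with Unimodality

In GRAB, the neighborhood of $a$ is a function of $a$ and of its click probabilities $(\rho_e)_{e\in a}$. No rule of this form has small degree at rank two.

**Proposition 1.** *Consider neighborhoods that depend only on $a$ and $(\rho_e)_{e\in a}$. Suppose that, for every $\rho\in\mathcal M_2$ with a unique optimum, every sub-optimal recommendation has a better neighbor. Then some neighborhood has at least $2^{\lfloor (K-1)/2\rfloor}$ elements.*

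We therefore verify the leader directly, without comparing it to neighbors.

## 4. CRAB Algorithm

For a nonnegative $L\times K$ matrix $w$, write $\|x\|_w^2=\sum_ew_ex_e^2$. We say that $w$ *certifies $a$ at $\rho$* if

$$\|\rho'-\rho\|_w\ge1\quad\text{for every }\rho'\in\mathcal M_r\text{ for which }a\text{ is not optimal.}$$

A *design* is a vector $\eta\in\mathbb R_+^{\mathcal A}$. Its *cost* is $\sum_a\eta_a\Delta_a$ and its weights are $w(\eta)_e=\sum_{a\ni e}\eta_a$. It certifies $a$ when its weights do.

**Algorithm 1. CRAB (Certificates for RAnking Bandit).** Run independent epochs of lengths $n=2^{2^j}$, $j=1,2,\dots$. In each epoch, set $m=\lceil\sqrt{\log n}\rceil$ and do the following until the epoch ends.

1. Play $m$ times each of the $L$ cyclic shifts of $(1,\dots,K)$ modulo $L$. Let $\tilde\rho\in\mathcal M_r$ be closest to the empirical matrix in the maximum norm. Let the leader $\tilde a$ be optimal for $\tilde\rho$.
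2. Among the designs with $\|\eta\|_1\le\sqrt m$ that certify $\tilde a$ at $\tilde\rho$, take one of least cost under $\tilde\rho$. If there is none, go to Step 5.
3. Play each $a$ exactly $\lceil4\eta_a\log n\rceil$ times. Let $N_e$ and $\hat\rho_e$ be the counts and empirical means from this step.
4. If $\|\hat\rho-\tilde\rho\|_N^2\le\log n$, play $\tilde a$ for the rest of the epoch.
5. Otherwise run UCB1 (Auer et al., 2002) on $\mathcal A$, with rewards divided by $K$.

**Remark 1 (Algorithmic Complexity).** CRAB serves to establish the statistical rates. We do not claim that Steps 1 and 2 run in polynomial time.

## 5. Theoretical Analysis

The analysis has three steps. We reduce the regret to the cost of a certifying design. Duality then replaces recommendations by individually priced entries. Finally, we show that a rank-two matrix can be verified at a nearly linear price.

**Theorem 1 (Upper Bounds on the Regret of CRAB).** *CRAB is consistent on $\mathcal M_r$. Under Assumption 1, the quantity $\Lambda=\limsup_{T\to\infty}R(T)/\log T$ satisfies the following bounds.*

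*(a) If $r=2$, then for every $\varepsilon>0$,*

$$\Lambda=O_\varepsilon\!\left(\frac{L\log K+K^{1+\varepsilon}}{\Delta}\right)\qquad\text{and}\qquad\Lambda=O\!\left(\frac{L\log^{16}K}{\Delta}\right).$$

*(b) For every $r$, if $\rho$ has rank one, then $\Lambda=O(L\log K/\Delta)$.*

*(c) For every $r$, $\Lambda=O(LK/\Delta_{\min})$.*

Part (a) is the main result. Part (c) does not use the rank and is included to match the lower bound. We state the ingredients first and then assemble them.

**Lemma 2 (From Designs to Regret).** *CRAB is consistent on $\mathcal M_r$. Under Assumption 1, if a design of cost $B$ certifies $a^*$ at $\rho$, then $\Lambda\le64B$.*

From now on, label the items so that $a^*=(1,\dots,K)$. An index $k\le K$ thus denotes both a position and its optimal item, and the entries $(k,k)$ are called *diagonal*.

A *slack matrix* is a nonnegative matrix with zero diagonal of the form

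$$s_{ik}=\alpha_i+\beta_k-\rho_{ik},\qquad\alpha_i\ge0,\qquad\alpha_i=0\ \text{ for } i>K.$$

For every slack matrix and every recommendation,

$$\Delta_a=\sum_{e\in a}s_e+\sum_{i\le K\text{ not displayed by }a}\alpha_i\ \ge\ \sum_{e\in a}s_e. \tag{1}$$

Call $s$ *strict* if its off-diagonal entries are at least $\Delta/2$.

**Lemma 3 (From Entries to Designs).** *Let $B>0$. Suppose that for each strict slack matrix $s$, some $w$ with $\langle w,s\rangle\le B$ certifies $a^*$ at $\rho$. Then some design of cost at most $3B$ does.*

A *test* is a matrix of tolerances $t_e\in(0,\infty]$, and its *price* is $\sum_es_e/t_e^2$. Throughout, we write $D=\rho'-\rho$. The matrix $\rho'$ *passes* the test if $|D_e|\le t_e$ for all $e$.

**Theorem 2 (Verification of Rank-Two Matrices).** *Let $\rho$ be a real matrix of rank at most two. Let $s$ be a slack matrix whose off-diagonal entries are at least $1$, and let $d\ge1$ be an integer. There is a test of price*

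$$O\!\left(d^{14}L\log K+d^2K^{1+3/d}\log K+K\log^{16}K\right)$$

*such that every real matrix $\rho'$ of rank at most two that passes it satisfies*

$$|D_e|\le s_e/2\quad\text{for all off-diagonal }e. \tag{2}$$

In rank one, the slacks grow fast enough that every entry can be tested. Put $n_{ik}=|\min(i,K+1)-k|$.

**Lemma 4 (Slacks under PBM).** *Let $\rho_{ik}=\theta_i\kappa_k$, with $\theta$ and $\kappa$ nonnegative and nonincreasing.*

*(i) Let $s_{ik}=\alpha_i+\beta_k-\rho_{ik}$ have zero diagonal. If $s_e\ge\sigma$ whenever $n_e=1$, then $s_e\ge\sigma n_e$ for all $e$.*

*(ii) There is a slack matrix with $s_{k,k+1}=s_{k+1,k}=\frac12(\theta_k-\theta_{k+1})(\kappa_k-\kappa_{k+1})$ for $k<K$, and $s_{iK}=\kappa_K(\theta_K-\theta_i)$ for $i>K$.*

*Proof of Theorem 1.* Fix a strict slack matrix $s$. By Lemmas 2 and 3, it suffices to find certifying weights $w$ with $\langle w,s\rangle$ of the announced order.

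Suppose that a test forces (2) on every $\rho'\in\mathcal M_r$ that passes it. Lower its diagonal tolerances to at most $\Delta/4$, which does not change its price, and set $w_e=1/t_e^2$. If $\rho'\in\mathcal M_r$ and $\|D\|_w<1$, then $\rho'$ passes. By (1), its expected rewards satisfy

$$\mu'_{a^*}-\mu'_a\ge\sum_{k:\,a_k\ne k}\left(s_{a_k,k}-D_{a_k,k}+D_{kk}\right)\ge0 .$$

So $w$ certifies $a^*$, and $\langle w,s\rangle$ is the price of the test.

(a) Multiply all matrices by $2/\Delta$ and apply Theorem 2. Undoing the scaling multiplies the price by $2/\Delta$. The two bounds follow by taking $d=\lceil4/\varepsilon\rceil$ and $d=\lceil\log_2K\rceil$.

(b) Sort the items and positions, and take $t_e=s_e/2$ off the diagonal. Lemma 4(i) bounds the price by $\frac8\Delta\sum_{n_e\ge1}1/n_e=O(L\log K/\Delta)$.

(c) Take $w_e=4/(\Delta_{\min}s_e)$ off the diagonal and $w_{kk}=4K/\Delta_{\min}^2$, so that $\langle w,s\rangle\le4LK/\Delta_{\min}$. If $\|D\|_w<1$ and $a\ne a^*$, the Cauchy–Schwarz inequality and (1) give

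$$\sum_{e\in a\setminus a^*}|D_e|+\sum_k|D_{kk}|\le\tfrac12\sqrt{\Delta_a\Delta_{\min}}+\tfrac12\Delta_{\min}\le\Delta_a .$$

Hence $a^*$ is optimal for $\rho'$. ∎

### 5.1. Discussion

Theorem 2 is not a parameter count. Where $\rho$ is close to rank one, a rank-two alternative may differ from it essentially in a single entry. The proof shows that this degeneracy and an abundance of small slacks cannot occur together.

It does so in two parts. First, the entries of slack about $M$ are covered by rectangles of nearly linear total side length. Second, each row of such a rectangle is stably determined by about $M$ of its entries, however wide the rectangle is. Each of these entries has price $O(1/M)$, so every dyadic scale of slack costs about $L$, and only $O(\log K)$ scales matter.

## 6. Lower Bounds

Changing one entry raises the rank by at most one. An algorithm that is consistent on $\mathcal M_r$ must therefore check separately each entry of a matrix of rank $r-1$ that lies in a near-optimal recommendation.

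**Theorem 3 (Lower Bounds on the Regret).** *For all $2\le K\le L$, there are instances $\rho^{(1)}\in\mathcal M_1$ and $\rho^{(2)}\in\mathcal M_2$, with unique optima and entries in $[1/4,3/4]$, such that:*

*(a) every algorithm consistent on $\mathcal M_2$ has $\liminf R(T)/\log T=\Omega(L\log K/\Delta)$ on $\rho^{(1)}$;*

*(b) every algorithm consistent on $\mathcal M_3$ has $\liminf R(T)/\log T=\Omega(LK/\Delta)$ on $\rho^{(2)}$.*

*Proof.* Let $\rho\in\mathcal M_{r-1}$ have entries in $[1/4,3/4]$, a unique optimum and a slack matrix $s$. Suppose that an off-diagonal entry $e$ lies in a recommendation of gap at most $g_e\le1/16$. Adding $2g_e$ to that entry gives a matrix $\rho'\in\mathcal M_r$ whose optimal recommendations all contain $e$.

Let $N_e$ count the displays of $e$ up to time $T$. Consistency on $\mathcal M_r$ gives $\mathbb E_\rho N_e=o(T^b)$ and $T-\mathbb E_{\rho'}N_e=o(T^b)$ for all $b>0$. Write $\mathrm{kl}$ for the Bernoulli divergence. The chain rule and data processing, as in Garivier et al. (2019), yield

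$$\mathbb E_\rho N_e\cdot\mathrm{kl}(\rho_e,\rho'_e)\ge\mathrm{kl}\left(\mathbb E_\rho N_e/T,\ \mathbb E_{\rho'}N_e/T\right)\ge(1-o(1))\log T .$$

Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, we have $\mathrm{kl}(\rho_e,\rho'_e)\le37g_e^2$. Summing over such entries with (1),

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_e\frac{s_e}{37g_e^2}. \tag{3}$$

Set $\gamma=4^{-K-2}$. In both instances we use the entries with $i>k$.

(a) Take $\kappa_k=1-\gamma2^k$. Take $\theta_i=\frac12+\gamma2^{1-i}$ for $i\le K$, and $\theta_i=\theta_K-\gamma^2$ for $i>K$. Lemma 4 gives a slack matrix with $s_e\ge n_e\gamma^2/2$. By (1), the optimum is unique and $\Delta\ge\gamma^2/2$.

Move item $i$ to position $k$, shifting the items in between down by one position. With the convention $\kappa_{K+1}=0$, this recommendation has gap

$$\sum_{q=k}^{\min(i-1,K)}(\theta_q-\theta_i)(\kappa_q-\kappa_{q+1})\le2\gamma^2n_{ik}.$$

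The sum in (3) is therefore $\Omega\big(\gamma^{-2}\sum_{i>k}1/n_{ik}\big)=\Omega(L\log K/\Delta)$.

(b) Let $\omega=(\frac12,\frac12)$ and $\rho_{ik}=\langle u_i,v_k\rangle$, where

$$u_j=\omega+\gamma(2^{-j},4^{-j}),\qquad v_j=\omega+\gamma(2^{j+1},-4^j)\qquad(j<K),$$

and $u_K=v_K=\omega$, while $u_i=(1-\gamma^2)\omega$ for $i>K$.

For $j<K$, choose $\alpha_j=\rho_{jK}-\frac12+\frac{\gamma^2}2\ge0$ and $\beta_j=\rho_{Kj}+\frac{\gamma^2}2$. Choose $\alpha_K=0$ and $\beta_K=\frac12$. Expanding the inner products gives

$$s_{ik}=\gamma^2(1-2^{k-i})^2,\qquad s_{iK}=s_{Kk}=\gamma^2/2\qquad(i,k<K),$$

together with $s_{KK}=0$ and $s_{ik}=s_{Kk}+\gamma^2\rho_{Kk}$ for $i>K$. All off-diagonal slacks are at least $\gamma^2/4$. So the optimum is unique and $\Delta\ge\gamma^2/4$.

Given $i>k$, put item $i$ at position $k$. If $k<K$, put item $k$ at position $K$. If $i<K$, put item $K$ at position $i$. Only item $K$ can leave the page, so (1) bounds the gap by $2\gamma^2$. At least $LK/4$ entries have $i>k$, and (3) concludes. ∎

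**Remark 2.** These instances have margins exponentially small in $K$. For $r\ge4$ and $L\ge2K$, the margin $\Delta=1/(4K^2)$ suffices for (b). Apply (3) to the rows $i>K$ of the matrix given by $\rho_{ik}=\frac12-\Delta(i-k)^2$ for $i\le K$ and $\rho_{ik}=\frac12-\Delta$ for $i>K$. It has rank at most three, and one takes $\alpha=0$ and $\beta=\frac12$.

## 7. Conclusion

The nearly linear regret of GRAB extends one rank beyond PBM and no further. For $L\ge K^{1+\varepsilon}$, the worst-case coefficients at ranks one, two and three are of order $L$, $L\log K$ and $LK$.

Our bounds are asymptotic in $T$, and three questions remain open at rank two. The first is the exact power of $\log K$ when $L$ is close to $K$; we have not optimized the exponent 16. The second is whether the margin in Theorem 1(a) can be replaced by $\Delta_{\min}$, which may be up to $K$ times larger. The third is whether an efficient algorithm attains the same rate.

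## References

Asplund, E. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, 1970.

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

Bentley, J. L. and Maurer, H. A. Efficient worst-case data structures for range searching. *Acta Informatica*, 1980.

Chan, T. M. and Har-Peled, S. On the number of incidences when avoiding an induced biclique in geometric settings. *SODA*, 2023.

Clarkson, K. L. and Shor, P. W. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

Cohen, J. E. and Rothblum, U. G. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.*, 1993.

Combes, R. and Proutière, A. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014.

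Combes, R., Talebi, M. S., Proutière, A., and Lelarge, M. Combinatorial bandits revisited. *NIPS*, 2015.

Cuvelier, T., Combes, R., and Gourdin, E. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. arXiv:2102.07254, 2021.

Degenne, R. and Perchet, V. Combinatorial semi-bandit with known covariance. *NIPS*, 2016.

Dong, K. and Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.

Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.

Gauthier, C.-S., Gaudel, R., Fromont, E., and Lompo, B. A. Parametric graph for unimodal ranking bandit. *ICML*, 2021.

Gauthier, C.-S., Gaudel, R., and Fromont, E. UniRank: Unimodal bandit algorithm for online ranking. *ICML*, 2022.

Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

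Harms, N. and Zamaraev, V. Randomized communication and implicit representations for matrices and graphs of small sign-rank. arXiv:2307.04441, 2023.

Komiyama, J., Honda, J., and Takeda, A. Position-based multiple-play bandit problem with unknown position bias. *NIPS*, 2017.

Kveton, B., Szepesvári, C., Rao, A., Wen, Z., Abbasi-Yadkori, Y., and Muthukrishnan, S. Stochastic low-rank bandits. arXiv:1712.04644, 2017.

Lagrée, P., Vernade, C., and Cappé, O. Multiple-play bandits in the position-based model. *NIPS*, 2016.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

Sentenac, F., Yi, J., Calauzènes, C., Perchet, V., and Vojnović, M. Pure exploration and regret minimization in matching bandits. *ICML*, 2021.

Stojanovic, S., Jedra, Y., and Proutière, A. Spectral entry-wise matrix estimation for low-rank reinforcement learning. arXiv:2310.06793, 2023.

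Tang, Z., Chen, W., and Xu, K. Match made with matrix completion: Efficient learning under matching interference. arXiv:2601.06982, 2026.

---

Appendix A treats PBM and Appendix B proves Proposition 1. Appendices C and D prove the two reductions. Appendix E proves Theorem 2.

## A. Proof of Lemmas 4 and 1 (Slacks under PBM)

*Proof of Lemma 4.* (i) Let $n_{ik}\ge2$. Put $j=k+1$ if $i>k$, and $j=k-1$ otherwise. Then $n_{ij}=n_{ik}-1$ and $n_{jk}=1$. Since $s_{jj}=0$,

$$s_{ik}-s_{ij}-s_{jk}=(\theta_j-\theta_i)(\kappa_k-\kappa_j)\ge0 .$$

The claim follows by induction on $n_{ik}$.

(ii) Set $\alpha_i=0$ for $i\ge K$, and $\alpha_k=\alpha_{k+1}+\frac12(\theta_k-\theta_{k+1})(\kappa_k+\kappa_{k+1})$ for $k<K$. Set $\beta_k=\theta_k\kappa_k-\alpha_k$. The stated values follow by substitution. They cover all entries with $n_e=1$, so $s\ge0$ by (i). ∎

*Proof of Lemma 1.* Sort the items and positions. Each value listed in Lemma 4(ii) is half the gap of a swap or the gap of a replacement. By Lemma 4(i), all off-diagonal slacks are then at least $\Delta_{\min}/2$, and (1) gives $\Delta\ge\Delta_{\min}/2$. The other inequality holds by definition. ∎

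## B. Proof of Proposition 1 (Exponential Degree)

We use the rotation example from the theory of cyclic monotonicity (Asplund, 1970). Index the positions and the first $K$ items by $\mathbb Z/K\mathbb Z$. Let $\omega=(\frac12,\frac12)$, and let $\omega(\phi)$ be its rotation by the angle $\phi$. For small $\gamma>0$, let $\rho_{ik}=\langle u_i,v_k\rangle$ with

$$u_j=\omega+\gamma\,\omega(2\pi j/K+\psi/2),\qquad v_j=\omega+\gamma\,\omega(2\pi j/K-\psi/2).$$

The other items get zero rows, so displaying one of them is worse than any permutation of the first $K$ items. For such a permutation $a$,

$$\mu_a=\text{const}+\frac{\gamma^2}2\sum_k\cos\big(\psi+2\pi(a_k-k)/K\big).$$

At $\psi=\pi/K$, a term is maximal exactly when $a_k\in\{k,k-1\}$. The only optima are then the identity and the shift $k\mapsto k-1$. For slightly larger $\psi$, the shift is the only recommendation better than the identity.

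We also have $\rho_{jj}=\rho_{-j,-j}$. Relabel both items and positions by a permutation $\sigma$ with $\sigma(j)\in\{j,-j\}$ for all $j$. There are $2^{\lfloor(K-1)/2\rfloor}$ such relabelings, and none changes the click probabilities of the identity. Its neighborhood must therefore contain the conjugate of the shift by every $\sigma$. These conjugates are distinct, because $\sigma(0)=0$ and following the orbit of $0$ recovers $\sigma$. ∎

## C. Proof of Lemma 2 (From Designs to Regret)

In this appendix only, implicit constants may depend on the instance. Fix $\rho\in\mathcal M_r$ and an epoch of length $n$.

**Concentration.** Conditionally on Step 1, the variables $N_e(\hat\rho_e-\rho_e)^2$ are independent. By Hoeffding's inequality, each exceeds $x$ with probability at most $2e^{-2x}$, so its exponential has mean at most $3$. Hence

$$\mathbb P\left(\|\hat\rho-\rho\|_N^2\ge x\right)\le3^{LK}e^{-x}. \tag{4}$$

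**Consistency.** If $\tilde a$ is sub-optimal for $\rho$, certification gives $\|\rho-\tilde\rho\|_N\ge2\sqrt{\log n}$. Acceptance in Step 4 then requires $\|\hat\rho-\rho\|_N^2\ge\log n$. By (4), Step 4 contributes $O(1)$ to the expected regret. Steps 1, 3 and 5 contribute $O(m)$, $O(\sqrt m\log n)$ and $O(\log n)$. The epochs started by time $T$ satisfy $\sum\log n\le4\log T$, which proves consistency.

**Leading term.** Let $\eta^*$ have cost $B$ and certify $a^*$ at $\rho$. The event $E=\{\|\tilde\rho-\rho\|_\infty\le m^{-1/3}\}$ fails with probability at most $2LK\exp(-m^{1/3}/2)$. Its complement therefore contributes $o(\log n)$ to the regret.

On $E$ and for large $n$, we have $\tilde a=a^*$ and $\|\tilde\rho-\rho\|_{w(\eta^*)}\le1/2$. By the triangle inequality, $4\eta^*$ is feasible in Step 2. The gaps under $\tilde\rho$ and $\rho$ agree up to a factor $1+o(1)$. So the chosen design has true cost at most $4B+o(1)$, and Step 3 costs at most $(16B+o(1))\log n$. Moreover,

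$$\|\tilde\rho-\rho\|_N^2\le K\left(4\sqrt m\log n+|\mathcal A|\right)m^{-2/3}=o(\log n).$$

By (4), Step 5 is reached with probability $o(1)$. The regret of the epoch is thus at most $(16B+o(1))\log n$. Summing over epochs gives $\Lambda\le64B$. ∎

## D. Proof of Lemma 3 (From Entries to Designs)

Let $y\ge0$ satisfy $\sum_{e\in a}y_e\le\Delta_a$ for all $a$. Then $y$ has zero diagonal and $a^*$ is optimal for $\rho+y$. Duality and complementary slackness for the assignment linear program with weights $\rho+y$ give a slack matrix $s\ge y$ of $\rho$. In particular, some slack matrix $s^\circ$ has all its off-diagonal entries at least $\Delta$.

Let $\mathcal W$ be the set of certifying weights. Let $\mathcal V$ be the set of real matrices that are entrywise at most $w(\eta)$ for some design $\eta$ of cost at most $3B$. Both sets are convex and nonempty, and it suffices to show that they meet.

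If they do not, some $y\ne0$ satisfies

$$\sup_{w\in\mathcal V}\langle y,w\rangle\le\inf_{w\in\mathcal W}\langle y,w\rangle .$$

Since $\mathcal V$ is downward closed, $y\ge0$. Since $\mathcal V$ contains a matrix with positive entries, the supremum is positive, and we normalize it to $3B$.

Designs supported on one recommendation now show that $\sum_{e\in a}y_e\le\Delta_a$ for all $a$. Hence $y\le s^1$ for some slack matrix $s^1$. The slack matrix $s=(s^1+s^\circ)/2$ is strict. By hypothesis, some $w\in\mathcal W$ satisfies $\langle y,w\rangle\le2\langle s,w\rangle\le2B$, a contradiction. ∎

## E. Proof of Theorem 2 (Verification of Rank-Two Matrices)

Fix a factorization $\rho_{ik}=\langle u_i,v_k\rangle$ in $\mathbb R^2$. For each alternative of rank at most two, fix likewise $\rho'_{ik}=\langle u'_i,v'_k\rangle$, and put $s'=s-D$. The terms $\beta_k$ cancel in a difference of rows, which gives the following fact.

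> **(A)** For any items $i$ and $h$, the difference $s_{ik}-s_{hk}$ is an affine function of $v_k$, and $s'_{ik}-s'_{hk}$ is an affine function of $v'_k$.

Unspecified tolerances are infinite. Tests are combined by taking entrywise minima, and the resulting price is at most the sum of the prices.

We also use *maximal simplices*. In a finite planar set, choose at most three points forming a simplex of maximal volume in the affine hull of the set. By Cramer's rule, every point of the set has barycentric coordinates in $[-1,1]$ with respect to them.

### E.1. Pinning Positions

Let $Z$ and $F$ be sets of positions, with $|F|\le3$. A test *pins $Z$ to the frame $F$* if, for every alternative that passes it and every $k\in Z$, there are $\lambda,\lambda'\in\mathbb R^F$ with

$$(1,v_k)=\sum_{j\in F}\lambda_j(1,v_j),\qquad(1,v'_k)=\sum_{j\in F}\lambda'_j(1,v'_j),$$

$$\|\lambda'\|_1\le C_0,\qquad\|\lambda'-\lambda\|_1\le1/32 .$$

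Here $C_0\ge1$ is an absolute constant, fixed in the next proof. The empty test pins a singleton to itself.

**Lemma 5.** *Let $\tau>0$, let $J$ be a set of positions, and let $h$ be an item. Suppose that the values $s_{hk}$, $k\in J$, are at most $M$ and lie in an interval of length $\tau$. Then $J$ splits into at most $256$ cells $Z$, each satisfying one of the following:*

*(i) some $p\in Z$ has $s_{pk}\le9\tau$ for all $k\in Z$;*

*(ii) a test of price $O\big(|Z|(1+M/\tau^2)\big)$ pins $Z$ to a frame in $J$.*

*Proof.* For $j,k\in J$, define

$$f_j(k)=s_{jk}-s_{jj}-s_{hk}+s_{hj},$$

and define $f'_j$ from $s'$ in the same way. By (A), $f_j$ is affine in $v_k$ and $f'_j$ is affine in $v'_k$. Moreover,

$$f_j(j)=0,\qquad|f_j(k)-s_{jk}|\le\tau,\qquad f_j(k)\ge-\tau. \tag{5}$$

**Cells.** Take a maximal simplex of $\{v_k:k\in J\}$. For all but one of the barycentric coordinates, cut $[-1,1]$ into 16 equal intervals. This gives at most 256 cells. On each cell, the oscillation of any affine function is at most a quarter of its oscillation on $J$.

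Fix a nonempty cell $Z$, and let $S\subseteq Z$ index a maximal simplex of its points. For $p\in S$, put $m_p=\max_{q\in S}|f_p(q)|$. Since $f_p(p)=0$, we have $|f_p|\le2m_p$ on $Z$. If some $m_p\le4\tau$, then (5) gives (i).

Assume from now on that every $m_p>4\tau$. By (5), each $m_p$ is then a positive value of $f_p$, taken at another point of $S$.

**A well-conditioned frame.** We will find $p,q\in S$, $\ell\in J$ and $\nu_p,\nu_q\ge\tau$ such that the vectors

$$z_k=(1,X_k,Y_k),\qquad X_k=f_p(k)/\nu_p,\qquad Y_k=f_q(k)/\nu_q$$

satisfy, in the maximum norm,

$$\|z_k\|\le8\quad(k\in Z),\qquad|\det(z_p,z_q,z_\ell)|\ge\tfrac13\|z_p\|\|z_q\|\|z_\ell\|. \tag{6}$$

*Case 1: two distinct $p,q\in S$ satisfy $f_p(q)\ge m_p/4$ and $f_q(p)\ge m_q/4$.* Take $\nu_p=f_p(q)$ and $\nu_q=f_q(p)$. The first part of (6) holds, $z_p=(1,0,1)$ and $z_q=(1,1,0)$. By (5), $X,Y\ge-1$ on $J$.

The oscillation of $X$ is at least $1$ on $Z$, hence at least $4$ on $J$. So some $\ell\in J$ has $X_\ell\ge3$. Then $\|z_\ell\|=\max(X_\ell,Y_\ell)\ge3$ and

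$$\det(z_p,z_q,z_\ell)=X_\ell+Y_\ell-1\ge\|z_\ell\|-2\ge\|z_\ell\|/3 .$$

*Case 2: there is no such pair.* Map each $p\in S$ to a point of $S$ where $f_p=m_p$. This map has no fixed point and no 2-cycle, so it is a 3-cycle $p\to q\to\ell\to p$. Since Case 1 fails, $f_q(p)<m_q/4$ and $f_p(\ell)<m_p/4$.

Take $\nu_p=m_p$ and $\nu_q=m_q$. Using (5),

$$z_p=(1,0,y),\qquad z_q=(1,1,0),\qquad z_\ell=(1,x,1),\qquad|x|,|y|\le1/4 .$$

The determinant is $1-y+xy\ge11/16$, and (6) holds again.

**The test.** Let $\epsilon_0$ be a small absolute constant. For $k\in Z\cup\{\ell\}$, put tolerance $\epsilon_0\tau$ on $(h,k)$, and tolerance $\epsilon_0(s_{jk}+\tau)$ on $(j,k)$ for $j\in\{p,q\}$. Each slack is $0$ or at least $1$, so each entry of the second kind has price at most $\epsilon_0^{-2}$. The total price is as stated in (ii).

If $\rho'$ passes, then for these $j$ and $k$,

$$|f'_j(k)-f_j(k)|\le\epsilon_0(s_{jk}+4\tau)\le\epsilon_0\big(|f_j(k)|+5\tau\big).$$

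Hence $z'_k=(1,f'_p(k)/\nu_p,f'_q(k)/\nu_q)$ satisfies $\|z'_k-z_k\|\le6\epsilon_0\|z_k\|$.

**Pinning.** Let $F=\{p,q,\ell\}$. Let $G$ and $G'$ have columns $z_j/\|z_j\|$ and $z'_j/\|z_j\|$, for $j\in F$. The entries of $G$ lie in $[-1,1]$, $|\det G|\ge1/3$, and the entries of $G'-G$ are at most $6\epsilon_0$ in absolute value. By (6) and Cramer's rule, for small $\epsilon_0$ the matrix $G'$ is invertible and

$$G'^{-1}z'_k=O(1),\qquad G'^{-1}z'_k-G^{-1}z_k=O(\epsilon_0)\qquad(k\in Z).$$

Divide coordinate $j$ of $G^{-1}z_k$ and of $G'^{-1}z'_k$ by $\|z_j\|\ge1$. We obtain $\lambda,\lambda'$ with $z_k=\sum_F\lambda_jz_j$ and $z'_k=\sum_F\lambda'_jz'_j$. They obey the required norm bounds for suitable absolute constants $\epsilon_0$ and $C_0$.

Finally, $z'_k=A'(1,v'_k)$ for a $3\times3$ matrix $A'$ that does not depend on $k$. It is invertible because $G'$ is. So the relation among the $z'_k$ transfers to the vectors $(1,v'_k)$. The same argument applies to $z_k$ and $(1,v_k)$. ∎

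Outcome (i) replaces $h$ by an item with smaller slacks on the cell, so the lemma can be iterated.

**Lemma 6.** *Let $1\le M\le16K$ and $d\ge1$. Suppose that an item $h$ has $s_{hk}\le M$ for all $k\in J$. Then $J$ splits into $O(d^{12}M)$ parts, which a test of price $O(K^{1/d}|J|)$ pins to frames in $J$.*

*Proof.* Let $Q=(16K)^{1/d}$. We show by induction on $j$ that, if $1\le M\le Q^{2^j}$, then $4096^{j+1}M$ parts and price $CQ|J|$ suffice, with $C$ independent of $j$.

For $j=0$, take $\tau=1/10$. Split $J$ according to the value of $s_{hk}$ into at most $11M$ intervals of length $\tau$, and apply Lemma 5 to each. This gives at most $2816M$ cells. A cell of type (i) is a singleton, because $9\tau<1$. A cell of type (ii) is pinned at price $O(Q|Z|)$.

For $j\ge1$, do the same with $\tau=\sqrt M/9$. There are at most $10\sqrt M$ intervals, hence at most $2560\sqrt M$ cells. A cell of type (ii) is pinned at price $O(|Z|)$. A cell of type (i) satisfies the induction hypothesis with $p$ and $\sqrt M$ in place of $h$ and $M$. It yields at most $4096^j\sqrt M$ parts, at price at most $CQ|Z|$. Summing over the cells completes the induction.

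Now take $j=\lceil\log_2d\rceil$. ∎

**Lemma 7.** *Let $1\le M\le16K$ and $d\ge1$. Suppose that $s\le M$ on a nonempty rectangle $I\times J$. There is a test of price $O(d^{12}|I|+K^{1/d}|J|)$ such that every alternative that passes it has $|D|\le M/16$ on $I\times J$.*

*Proof.* Pick $h\in I$ and take the test of Lemma 6. Let $\epsilon_1=1/(32(2C_0+1))$. Add the tolerance $\epsilon_1M$ on $\{h\}\times J$, and on $I\times F$ for every frame $F$. This concerns $|J|+O(d^{12}M|I|)$ entries, each of price $O(1/M)$.

Let $(i,k)\in I\times J$, and let $F$ be the frame of the part containing $k$. Put $g=s_{i\cdot}-s_{h\cdot}$ and $g'=s'_{i\cdot}-s'_{h\cdot}$. Then $|g|\le M$ on $J$ and, by (A),

$$|g'(k)-g(k)|\le\sum_{j\in F}|\lambda'_j|\,|g'(j)-g(j)|+\sum_{j\in F}|\lambda'_j-\lambda_j|\,|g(j)|\le2C_0\epsilon_1M+\frac M{32}.$$

Since $|D_{ik}|\le|D_{hk}|+|g'(k)-g(k)|$, we get $|D_{ik}|\le M/16$. ∎

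### E.2. Covering the Small Slacks by Rectangles

**Lemma 8.** *Consider a finite family of points in the plane and at most $K$ affine functions that are nonnegative on them. Let $\delta>0$ and let $d\ge1$ be an integer. The pairs (point, function) of value at most $\delta$ can be covered by product sets on which all values are at most $2\delta$. Each point lies in at most $2d^2$ of these sets, and each function in $O(d^2K^{2/d})$.*

*Proof.* We treat the functions whose coefficient $\nu$ of the second coordinate is nonnegative. The others are handled after a reflection, which accounts for the factor 2.

Let the convex function $\varphi$ describe the lower boundary of the convex hull of the points. For a point $(x,y)$, put $z=y-\varphi(x)\ge0$. Then

$$g(x,y)=g(x,\varphi(x))+\nu z .$$

Both terms are nonnegative, and the first is convex in $x$. The region where both are at most $\delta$ is therefore a product of two intervals in the coordinates $(x,z)$. This box contains every point with $g\le\delta$, and $g\le2\delta$ on it.

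On each axis, the endpoints of the boxes cut the line into at most $5K$ pieces, which are points or open intervals. Let $b=\lceil(5K)^{1/d}\rceil$. For each level $0\le j<d$, group the pieces from left to right into blocks of $b^j$. Each piece lies in $d$ blocks. Each interval of pieces is a union of at most $2b$ blocks per level.

Each box is thus a union of at most $(2bd)^2$ products of two blocks. For each such product, pair the points it contains with the functions that use it. ∎

**Lemma 9.** *Let $\delta>0$ and let $d\ge1$ be an integer. The entries with $s_{ik}<\delta$ are covered by two families of rectangles $I\times J$, on which $s\le4\delta$, such that:*

*(a) the first family has $\sum|I|=O(d^2L)$ and $\sum|J|=O(d^2K^{1+2/d})$;*

*(b) the second has $\sum|I|=O(K\log^3K)$ and $\sum|J|=O(K\log^2K)$.*

*Proof.* (a) This family covers the rows $i>K$, where $s_{ik}=\beta_k-\langle u_i,v_k\rangle$. Apply Lemma 8 to the points $u_i$, with one function per position.

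(b) This family covers the rows $i\le K$. For each $k$, the slack $s_{ik}$ is an affine function of $P_i=(u_i,\alpha_i)\in\mathbb R^3$. It vanishes at $P_k$ and is positive at the other points. So $P_1,\dots,P_K$ are distinct and in convex position. The set $U_k=\{i\le K:s_{ik}<\delta\}$ contains $k$ and is cut out by an open halfspace.

Order $1,\dots,K$ uniformly at random. Let $J_h$ be the set of positions $k$ for which $h$ is the first element of $U_k$, and let $I_h=\bigcup_{k\in J_h}U_k$. The sets $J_h$ partition the positions.

Suppose that $i\in I_h\setminus\{h\}$, with $h$ and $i$ at places $t<t'$ of the order. Consider the polytope whose vertices are the points at places $1,\dots,t,t'$. Some open halfspace contains exactly two of its vertices, namely $P_h$ and $P_i$. The vertices of a polytope in an open halfspace induce a connected subgraph, so $P_h$ and $P_i$ form an edge.

This polytope has dimension at most three, hence at most $3(t+1)$ edges. Given its vertex set, the pair at places $t,t'$ is uniformly distributed. That pair is therefore an edge with probability at most $6/t$. Consequently,

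$$\mathbb E\sum_h|I_h|\le K+\sum_{t<t'}\frac6t=O(K\log K).$$

Fix an order that achieves this bound. For each $h$, consider the points $v_k$, $k\in J_h$, and the functions

$$g_i(v_k)=s_{ik}-s_{hk}+\delta,\qquad i\in I_h .$$

They are affine by (A), and $s_{ik}\le g_i(v_k)\le s_{ik}+\delta$. Apply Lemma 8 to them with threshold $2\delta$ and parameter $\lceil\log_2K\rceil$. The resulting rectangles cover the required entries and satisfy $s\le4\delta$. Each element of $I_h$ or $J_h$ appears in $O(\log^2K)$ of them. Summing over $h$ gives (b). ∎

### E.3. Assembling the Test

*Proof of Theorem 2.* Give the tolerance $s_e/2$ to every entry with $s_e\ge K$. These entries satisfy (2), at a total price of at most $4L$.

For each $\delta=2,4,\dots,2^{\lceil\log_2K\rceil}$, take the rectangles of Lemma 9 and apply Lemma 7 to each, with $M=4\delta\le8K$. Use the parameter $d$ for the first family and $\lceil\log_2K\rceil$ for the second. The price for one value of $\delta$ is

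$$O\!\left(d^{14}L+d^2K^{1+3/d}+K\log^{15}K\right).$$

There are $O(\log K)$ values of $\delta$, which gives the announced price.

An off-diagonal entry with $s_e<K$ satisfies $\delta/2\le s_e<\delta$ for one of these values. It lies in one of the corresponding rectangles. Every alternative that passes the test therefore has $|D_e|\le4\delta/16\le s_e/2$. ∎
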